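# Tight dimension-free complexity bounds for bounded strongly-f-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnanti and Perakis showed that geometric algorithms find a near optimal solution of a strongly-f-monotone variational inequality in $O(nL_1)$ iterations, where $L_1$ is the size of the problem. We determine the price of removing the dimension $n$ from this bound. Suppose the feasible set lies in a ball of radius $R$, and the problem function is bounded by $M$ and has strong-f-monotonicity constant $a$. Let $\kappa=R/(aM)\ge1$. Given projections onto the feasible set, $O(\epsilon^{-2}\ln^2(1+\sqrt{\kappa\epsilon}))$ function evaluations suffice for accuracy $\epsilon MR$. For $\epsilon$ below an absolute constant and in sufficiently high dimension, we prove a matching lower bound, even for randomized algorithms with exact evaluations. On a ball with $\kappa\ge\epsilon^{-2}$, the complexity is therefore $\Theta(L_1^2/\epsilon^2)$. For fixed small $\epsilon$ and deterministic algorithms, the lower bound holds for convex minimization as well, up to a factor $(\ln\ln\kappa)^2$.

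## 1 Introduction

We study the number of evaluations of $f$ needed to solve the variational inequality problem

$$VI(f,K):\quad \text{find } x^{opt}\in K\subseteq \mathbb R^n \text{ with } \langle f(x^{opt}),\,y-x^{opt}\rangle\ge0\quad\forall y\in K. \tag{1}$$

We assume that $f$ is *strongly-f-monotone*, or co-coercive: for some $a>0$,

$$\langle f(x)-f(y),\,x-y\rangle\ \ge\ a\|f(x)-f(y)\|^2\qquad\forall x,y\in K. \tag{2}$$

Magnanti and Perakis [9] proved that several cutting plane methods satisfy (1) approximately after $O(nL_1)$ iterations, and observed that their volume reduction framework cannot improve this order. Their input size $L_1$ contains the term $\log(1/a)$. The constant $a$ may thus be exponentially small, and $L_1$ may be large even when the accuracy we ask for is modest. This raises three questions.

- *At a fixed accuracy, is there a bound that is polynomial in $L_1$ and independent of $n$?*
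- *Can such a bound remain linear in $L_1$?*
- *Does it help if $f$ is a gradient?*

We obtain the following answers. Section 2 defines the model and the parameters $\epsilon$ and $\kappa$.

1. An algorithm that uses projections onto $K$ needs $O(Q)$ evaluations in every dimension, where
$$Q=Q(\epsilon,\kappa)=\epsilon^{-2}\ln^2\big(1+\sqrt{\kappa\epsilon}\big).$$
2. For small $\epsilon$, every deterministic algorithm needs $\Omega(\min\{n,Q\})$ evaluations. Every randomized algorithm needs $\Omega(Q)$ evaluations in a dimension polynomial in $\kappa$ and $1/\epsilon$. This is our main result. It comes from an explicit asymmetric problem function.
3. Suppose $f=\nabla F$, the values of $F$ are available, and $\epsilon$ is small and fixed. In high dimension, deterministic algorithms still need $\Omega((\ln\kappa/\ln\ln\kappa)^2)$ evaluations.

**Table I: Evaluations of $f$ when $K$ is a ball, $\epsilon$ is small and $\kappa\ge\epsilon^{-2}$.**

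| Result | Bound |
|---|---|
| Geometric framework [9] | $O(nL_1)$ |
| Theorem 3.1 | $O(L_1^2/\epsilon^2)$ |
| Theorem 5.1, all deterministic algorithms | $\Omega(\min\{n,\ L_1^2/\epsilon^2\})$ |

Several lines of work are close to ours. Halpern's iteration gives dimension-free bounds of order $\kappa/\epsilon$ (see Diakonikolas [5]), and this order is optimal for residuals when no separate bound on $f$ is imposed (Park and Ryu [14]). It agrees with $Q$ when $\kappa\epsilon=O(1)$, so our contribution concerns large $\kappa\epsilon$.

The recursive regularization of Allen-Zhu [1] gives bounds of the form $\epsilon^{-2}$ times a polylogarithmic factor. Davis and Drusvyatskiy [4] adapted it to nonsmooth convex functions, and Chen and Luo [3] to saddle point problems. For stochastic convex minimization, Foster et al. [6] obtained the third power of the logarithm in an upper bound and the first power in a lower bound. Their lower bound depends on noise in the oracle.

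With exact evaluations, Nemirovski and Yudin [11] established the classical $\Omega(\epsilon^{-2})$ bound for Lipschitz convex functions. For the problem of finding small subgradients, Kornowski and Shamir [8] proved a bound of this order and a separate logarithmic bound. We know of no earlier lower bound for our problem that contains the square of the logarithm. The recent tight bounds of Obozov and Gasnikov [13] measure the error in an objective value. For that criterion, $O(\epsilon^{-2})$ evaluations suffice regardless of $a$.

Section 2 states the model. Section 3 gives the algorithm. Section 4 constructs the hard problem function, and Section 5 proves the lower bounds. Section 6 lists open questions. Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi$ is the projection onto $K$, and implicit constants are absolute.

## 2 The size of a problem and the model of computation

**ASSUMPTIONS**

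**A1.** $K$ is nonempty, compact and convex, and lies in the ball of radius $R$ about the origin.

**A2.** The function $f$ satisfies (2), and $\|f(x)\|\le M$ on $K$.

**Definition 1.** *A point $x\in K$ is $\epsilon$-near optimal if $\langle f(x),y-x\rangle\ge-\epsilon MR$ for all $y\in K$. The condition number is $\kappa=R/(aM)$.*

When $K$ is the ball of radius $R$, this is Definition 6 of [9], and the input size of [9] is exactly

$$L_1=\log(9\kappa/\epsilon^2).$$

For $\kappa\ge\epsilon^{-2}$ and $\epsilon\le1/2$, we therefore have $Q=\Theta(L_1^2/\epsilon^2)$.

An algorithm knows $K,R,M,a$ and $\epsilon$. It evaluates $f$ exactly at adaptively chosen points of $K$, and then outputs a point of $K$. We count only the evaluations. After scaling $x$ and $f$, we may and do assume that

$$R=M=1,\qquad a=1/\kappa.$$

Condition (2) implies that $f$ is monotone and $(1/a)$-Lipschitz. We also use the standard fact that a variational inequality with a continuous, strongly monotone function over a compact convex set has exactly one solution [7].

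The next lemma reduces our lower bounds to estimates of $\|f(x)\|$.

**LEMMA 2.1:** Let $K$ be the unit ball, let $f$ be monotone, and suppose $f(x^\circ)=0$ for some $\|x^\circ\|\le1/2$. Then every $\epsilon$-near optimal point $x$ satisfies $\|f(x)\|\le2\epsilon$.

**Proof:** If $f(x)\neq0$, take $y=x^\circ-f(x)/(2\|f(x)\|)\in K$. By monotonicity,
$$-\epsilon\le\langle f(x),x^\circ-x\rangle-\tfrac12\|f(x)\|\le-\tfrac12\|f(x)\|.$$
Q.E.D.

## 3 A dimension-free algorithm

### 3.1 Proximal points and aggregates

For $\lambda>0$, let $P_\lambda(x)$ be the point $z\in K$ satisfying

$$\langle f(z)+(z-x)/\lambda,\ y-z\rangle\ge0\qquad\forall y\in K, \tag{3}$$

and set $r_\lambda(x)=\|x-P_\lambda(x)\|/\lambda$. Our goal is to decrease $\lambda$ to $a$ while keeping $r_\lambda$ small.

**LEMMA 3.1:** The function $x\mapsto\lambda r_\lambda(x)$ is 1-Lipschitz, and $r_\mu(P_\lambda(x))\le r_\lambda(x)$ for all $\mu>0$.

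**Proof:** Let $z=P_\lambda(x)$ and $z'=P_\mu(x')$. Adding the two instances of (3) and using monotonicity gives
$$\langle (x-z)/\lambda-(x'-z')/\mu,\ z-z'\rangle\ge0.$$
For $\mu=\lambda$, this implies $\|(x-z)-(x'-z')\|\le\|x-x'\|$. For $x'=z$, the Cauchy–Schwarz inequality gives the second claim. Q.E.D.

**Definition 2.** *Given points $x^s\in K$ and weights $\pi_s\ge0$ that sum to one, their aggregate consists of*
$$\bar x=\sum_s\pi_sx^s,\qquad \bar f=\sum_s\pi_sf(x^s),\qquad \ell(y)=\sum_s\pi_s\langle f(x^s),x^s-y\rangle.$$
*Its value at $\lambda$ is*
$$\Gamma=\max_{y\in K}\Big\{\ell(y)-\frac{\|y-\bar x\|^2}{2\lambda}\Big\}.$$

The maximum is attained at $y^*=\Pi(\bar x-\lambda\bar f)$. Functions such as $\ell$ are familiar from dual averaging [12] and accuracy certificates [10]. The next lemma shows that we can decrease $\lambda$ by a fraction $\omega$ at a cost of order only $\omega^2$.

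**LEMMA 3.2:**

a. Every aggregate satisfies $r_\lambda(\bar x)^2\le2\Gamma/\lambda$.

b. Let $0<\omega<1$. Multiply all weights by $1-\omega$, add the point $y^*$ with weight $\omega$, and let $\Gamma'$ be the value of the new aggregate at $\lambda'=(1-\omega)\lambda$. Then
$$2\Gamma'/\lambda'\le2\Gamma/\lambda+4\omega^2.$$

**Proof:**

a. Let $z=P_\lambda(\bar x)$. Monotonicity and (3) give $\ell(z)\ge\langle f(z),\bar x-z\rangle\ge\|\bar x-z\|^2/\lambda$. Hence $\Gamma\ge\|\bar x-z\|^2/(2\lambda)$.

b. Put $d=y^*-\bar x$, and write a point of $K$ as $y=y^*+h$. Its displacement from the new mean is $h+(1-\omega)d$. The new objective at $y$ therefore equals
$$(1-\omega)\Gamma-\langle\bar f+d/\lambda,\,h\rangle-\omega\langle f(y^*)-\bar f,\,h\rangle-\frac{\|h\|^2}{2\lambda'}.$$
The optimality of $y^*$ gives $\langle\bar f+d/\lambda,h\rangle\ge0$. The last two terms sum to at most $\lambda'\omega^2\|f(y^*)-\bar f\|^2/2\le2\lambda'\omega^2$. Now divide by $\lambda'/2$. Q.E.D.

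### 3.2 The algorithm

Set $J=\ln(\kappa\epsilon)$ and $\lambda=1/\epsilon$. If $J\le1$, choose any $x\in K$ and go to Phase 3.

**PHASE 1:** Starting anywhere in $K$, take $\lceil\epsilon^{-2}\rceil$ steps $x^{s+1}=\Pi(x^s-\epsilon f(x^s))$. Form the aggregate of the evaluated points with equal weights.

**PHASE 2:** Apply the update of Lemma 3.2b, with $\omega=\epsilon^2/J$, a total of $\lceil J^2/\epsilon^2\rceil$ times. Set $x=\bar x$.

**PHASE 3:** For $j=1,2,\dots$, as long as $\lambda>a$, perform the following round. Put $\gamma=a/(a+\lambda)$ and $y=x$. Repeat
$$y\leftarrow\Pi\big((1-\gamma)(y-af(y))+\gamma x\big) \tag{4}$$
$\lceil(j+1)/\gamma\rceil$ times. Then set $x\leftarrow y$ and $\lambda\leftarrow\lambda/2$.

**STOP** and output $x$.

**THEOREM 3.1:** Assume A1 and A2, $\kappa\ge1$ and $0<\epsilon\le1$. The algorithm returns a $40\epsilon$-near optimal point after $O(Q(\epsilon,\kappa))$ evaluations and projections. Running it with $\epsilon/40$ gives an $\epsilon$-near optimal point at the same order of cost.

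**Proof:** We first show that Phase 3 starts with $r_\lambda(x)\le4\epsilon$. If $J\le1$, this holds because $K$ has diameter at most 2. In this case $\lambda/a=\kappa/\epsilon$.

Suppose $J>1$. In Phase 1, for every $y\in K$,
$$\|x^{s+1}-y\|^2\le\|x^s-y\|^2-2\epsilon\langle f(x^s),x^s-y\rangle+\epsilon^2.$$
Summing gives $\ell(y)\le5\epsilon/2$, and so $2\Gamma/\lambda\le5\epsilon^2$. Phase 2 adds at most $4\omega^2\lceil J^2/\epsilon^2\rceil\le8\epsilon^2$. Lemma 3.2a now gives $r_\lambda(x)\le4\epsilon$. Moreover, $\lambda\le e^{-J}/\epsilon=a/\epsilon^2$.

By (2), the map $y\mapsto y-af(y)$ is nonexpansive. Thus (4) is a contraction with factor $1-\gamma$, and its fixed point is $P_\lambda(x)$. Round $j$ ends within $e^{-j-1}\lambda r_\lambda(x)$ of this point. By Lemma 3.1, the round multiplies $r_\lambda(x)$ by at most $1+2e^{-j-1}$. The product of these factors is less than 2. At termination, therefore, $r_\lambda(x)\le8\epsilon$ and $\lambda\le a\le1$.

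Let $z=P_\lambda(x)$. Then $\|x-z\|\le8a\epsilon$ and $\|f(x)-f(z)\|\le8\epsilon$. For $y\in K$, using (3) for the last term,
$$\langle f(x),x-y\rangle=\langle f(x)-f(z),x-y\rangle+\langle f(z),x-z\rangle+\langle f(z),z-y\rangle\le16\epsilon+8\epsilon+16\epsilon.$$

If Phase 3 starts at $\lambda$, it costs $O(\sum_j(j+1)2^{-j}\lambda/a)=O(\lambda/a)$. The total cost is $O(\kappa/\epsilon)$ if $J\le1$ and $O(J^2/\epsilon^2)$ otherwise. Both are $O(Q)$. Q.E.D.

## 4 A bounded chain of multiplicative reductions

We now construct a function that reveals one new coordinate at each evaluation. Each coordinate $v_i$ of its value reduces a running product by a factor of roughly $e^{-4v_i}$. Until all $N$ coordinates are revealed, the product must fall to an exponentially small level. This forces $\sum_iv_i=\Omega(J)$, and so $\|v\|=\Omega(J/\sqrt N)$.

The difficulty is to make such a function both monotone and bounded independently of $N$. We do so by constructing its inverse, and by measuring each coordinate in a unit that shrinks as the norm of the earlier coordinates grows.

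**Definition 3.** *Let*
$$V_k=\Big\{v\in\mathbb R^k:\ v\ge0,\quad v_i^2+\tfrac14\sum_{j<i}v_j^2\le1\ \text{ for } i=1,\dots,k\Big\}.$$
*For $v\in V_k$, define*
$$u_i=\Big(1-\tfrac14\sum_{j<i}v_j^2\Big)^{1/2},\qquad w_i=\frac{v_i}{u_i},\qquad p_i=\prod_{j<i}(1-w_j)^4,\qquad Y_i(v)=-p_i(1-w_i)^3.$$

The set $V_k$ is compact and convex, with a nonempty interior. By induction, $u_i>0$, $0\le w_i\le1$, and
$$u_{i+1}^2=u_i^2(1-w_i^2/4). \tag{5}$$
Hence $Y$ is continuous on $V_k$. Since $u_{k+1}>0$, we also have $\|v\|<2$. It follows that appending zeros to a vector of $V_k$ gives a vector of $V_N$ for $N\ge k$. Truncating a vector of $V_N$ gives a vector of $V_k$.

**Proposition 4.1:** The map $Y$ is monotone on $V_k$.

**Proof:** By convexity and continuity, it suffices to prove $\sum_i\dot v_i\dot Y_i\ge0$ at interior points, where a dot denotes differentiation in an arbitrary direction. At such points $0<w_i<1$. Put
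$$\zeta_i=\frac{\dot w_i}{1-w_i},\qquad z_i=\sum_{j<i}\zeta_j,\qquad \eta_i=-\frac{\dot u_i}{u_i},\qquad A_i=u_ip_i,\qquad B_i=A_i(1-w_i)^4.$$
Then $z_1=\eta_1=0$ and
$$A_{i+1}\le B_i\le(1-w_i)A_i. \tag{6}$$
Differentiation gives
$$\dot v_i=u_i\big((1-w_i)\zeta_i-w_i\eta_i\big),\qquad \dot Y_i=p_i(1-w_i)^3(4z_i+3\zeta_i).$$
Therefore
$$\dot v_i\dot Y_i=B_i(4z_i\zeta_i+3\zeta_i^2)-A_i(1-w_i)^3w_i\eta_i(4z_i+3\zeta_i). \tag{7}$$

We have $4z_i\zeta_i+3\zeta_i^2=2z_{i+1}^2-2z_i^2+\zeta_i^2$. By (6), the first term in (7) is at least
$$2A_{i+1}z_{i+1}^2-2A_iz_i^2+2A_iw_iz_i^2+B_i\zeta_i^2.$$
To bound the second term, we use
$$4A_iw_i|\eta_iz_i|\le2A_iw_iz_i^2+2A_iw_i\eta_i^2,$$
$$3A_i(1-w_i)^2w_i|\eta_i\zeta_i|\le\tfrac12B_i\zeta_i^2+\tfrac92A_iw_i\eta_i^2.$$
Summing over $i$ gives
$$\sum_i\dot v_i\dot Y_i\ \ge\ \tfrac12\sum_iB_i\zeta_i^2-\tfrac{13}2\sum_iA_iw_i\eta_i^2. \tag{8}$$

It remains to estimate the last sum. By (5),
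$$|\eta_{i+1}-\eta_i|=\frac{w_i(1-w_i)}{4-w_i^2}\,|\zeta_i|\le\frac{w_i|\zeta_i|}4.$$
The convexity of the square gives $\eta_{i+1}^2\le\eta_i^2/(1-w_i)+w_i\zeta_i^2/16$. Hence
$$A_{i+1}\eta_{i+1}^2\le B_i\eta_{i+1}^2\le(1-w_i)A_i\eta_i^2+\tfrac1{16}B_i\zeta_i^2.$$
Summing once more, we find $\sum_iA_iw_i\eta_i^2\le\frac1{16}\sum_iB_i\zeta_i^2$. Since $13/32<1/2$, the right-hand side of (8) is nonnegative. Q.E.D.

**Definition 4.** *Fix $N\ge1$ and $0<\alpha<1/3$, and set $\tau_i=\alpha(1+i/N)$. For $\xi\in\mathbb R^N$ and $1\le k\le N$, let $v\in V_k$ be the unique solution of*
$$\sum_{i=1}^k\big(Y_i(v)+\alpha v_i+\tau_i-\xi_i\big)(v_i'-v_i)\ge0\qquad\forall v'\in V_k. \tag{9}$$
*Let $g_k(\xi)\in\mathbb R^N$ be $v$ followed by zeros.*

Note that $g_k(\xi)$ depends only on $\xi_1,\dots,\xi_k$.

**Proposition 4.2:**

a. The function $g_N$ is strongly-f-monotone with constant $\alpha$, satisfies $\|g_N\|<2$, and vanishes at a point of norm at most $\sqrt N$.

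b. Suppose $k\le N$ and $|\xi_i|\le\alpha/(2N)$ for all $i\ge k$. Then $g_N(\xi)=g_k(\xi)$, and
$$\|g_N(\xi)\|\ \ge\ \min\Big\{\frac12,\ \frac{\ln(1/(3\alpha))}{8\sqrt N}\Big\}. \tag{10}$$

**Proof:**

a. Let $v=g_N(\xi)$ and $v'=g_N(\xi')$. Adding the two instances of (9) and using Proposition 4.1 gives $\langle\xi-\xi',v-v'\rangle\ge\alpha\|v-v'\|^2$. The norm bound holds throughout $V_N$. Since $Y_i(0)=-1$, the function vanishes at the point with coordinates $\tau_i-1\in[-1,0]$.

b. Let $v=g_k(\xi)$ and $b=\tau_k+\alpha/(2N)$, so that $\alpha\le b\le3\alpha$. We claim that
$$p_{k+1}\le b. \tag{11}$$
If $w_k=1$, then $p_{k+1}=0$. Otherwise we can increase $v_k$ without leaving $V_k$, and (9) implies
$$p_k(1-w_k)^3\le\alpha v_k+\tau_k-\xi_k\le b(1+w_k).$$
Multiplying by $1-w_k$ proves (11).

Now regard $v$ as a point of $V_N$. For $i>k$,
$$Y_i(v)+\alpha v_i+\tau_i-\xi_i\ \ge\ -p_{k+1}+b\ \ge\ 0.$$
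These coordinates thus contribute nonnegative terms to the $N$-dimensional version of (9). The first $k$ terms have a nonnegative sum, because the truncation of any $v'\in V_N$ lies in $V_k$. Hence $v=g_N(\xi)$.

Finally, suppose $\|v\|\le1/2$. Then $w_i\le\frac65v_i\le\frac35$. Since $1-w\ge e^{-5w/3}$ on $[0,\frac35]$,
$$3\alpha\ \ge\ p_{k+1}\ \ge\ \exp\Big(-8\sum_iv_i\Big)\ \ge\ \exp\big(-8\sqrt N\,\|v\|\big).$$
This proves (10). Q.E.D.

## 5 Lower bounds

### 5.1 The general lower bound

We hide the coordinates of the chain by a rotation. This technique is due to Nemirovski and Yudin [11] for deterministic algorithms. For randomized algorithms we follow Woodworth and Srebro [15] and Carmon et al. [2].

**THEOREM 5.1:** Let $K$ be the unit ball of $\mathbb R^n$, let $0<\epsilon<1/8$ and $\kappa\epsilon>1$, and let $N$ be a positive integer with
$$N\le\Big(\frac{\ln(\kappa\epsilon)}{64\,\epsilon}\Big)^2.$$
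Consider an algorithm that makes fewer than $N$ evaluations.

a. If it is deterministic and $n\ge2N$, then for some $f$ satisfying A2 its output is not $\epsilon$-near optimal.

b. If it is randomized and $n\ge50N^4\kappa^2$, then for some $f$ satisfying A2 its output is $\epsilon$-near optimal with probability less than $1/3$.

**Proof:** Put $J=\ln(\kappa\epsilon)$ and $\alpha=\sqrt N/\kappa$. Then $3\alpha\le(3J/64)e^{-J}<e^{-J/2}$. In particular $\alpha<1/3$, and the right-hand side of (10) exceeds $4\epsilon$.

For an $n\times N$ matrix $U$ with orthonormal columns $U_i$, define
$$f(x)=\tfrac12\,U\,g_N\big(2\sqrt N\,U^Tx\big).$$
By Proposition 4.2a, $f$ is bounded by 1, satisfies (2) with constant $\alpha/\sqrt N=1/\kappa$, and has a zero of norm at most $1/2$. Suppose $\xi=2\sqrt N\,U^Tx$ satisfies the hypothesis of Proposition 4.2b for some $k\le N$. Then $\|f(x)\|>2\epsilon$, and by Lemma 2.1, $x$ is not $\epsilon$-near optimal.

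By adding evaluations if necessary, we may assume that the algorithm evaluates $f$ at $x^1,\dots,x^{N-1}$ and outputs $x^N$. In the *truncated run*, we answer the query $x^k$ with
$$\tfrac12\,U\,g_k\big(2\sqrt N\,U^Tx^k\big).$$
This answer uses only $U_1,\dots,U_k$. Suppose that the truncated run satisfies
$$|\langle U_i,x^k\rangle|\le\frac1{4N\kappa}\qquad\text{for all }1\le k\le i\le N. \tag{12}$$
Then Proposition 4.2b applies at every step. The truncated run coincides with the run on $f$, and $x^N$ is not $\epsilon$-near optimal.

a. After seeing $x^k$, choose a unit vector $U_k$ orthogonal to $x^1,\dots,x^k$ and $U_1,\dots,U_{k-1}$. This is possible because $n\ge2N$, and it ensures (12).

b. Choose $U$ uniformly at random. In the truncated run, $x^k$ is determined by $U_1,\dots,U_{k-1}$ and the random choices of the algorithm. Given these, each $U_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Thus $\mathbb E\langle U_i,x^k\rangle^2\le1/(n-N)$. By Markov's inequality and a union bound, (12) fails with probability at most
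$$\frac{16N^4\kappa^2}{n-N}\le\frac{16}{49}<\frac13.$$
Averaging over $U$ gives a fixed $f$ with the required property. Q.E.D.

**COROLLARY 5.1:** Let $0<\epsilon\le2^{-14}$, $\kappa\ge1$ and $n\ge2$. Under A1 and A2, the worst-case number of evaluations of the best deterministic algorithm is $O(Q)$ and $\Omega(\min\{n,Q\})$. In particular, it is $\Theta(Q)$ when $n\ge Q$. For randomized algorithms with success probability at least $1/3$, it is $\Theta(Q)$ once $n$ exceeds a fixed polynomial in $\kappa$ and $1/\epsilon$.

**Proof:** Theorem 3.1 gives the upper bound. For $\kappa\epsilon\ge e$, Theorem 5.1 gives the lower bound.

If $\kappa\epsilon<e$, restrict attention to functions bounded by $M'=\sqrt{\kappa\epsilon/e}<1$. Relative to this bound, the parameters are $\kappa'=\kappa/M'$ and $\epsilon'=\epsilon/M'\le1/64$, and $\kappa'\epsilon'=e$. Theorem 5.1 applies with $N$ as large as $\lfloor(64\epsilon')^{-2}\rfloor=\Theta(\kappa/\epsilon)=\Theta(Q)$. Q.E.D.

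**Remark:** Theorem 5.1 also restricts bounds that keep the linear dependence on $L_1$. Fix $\epsilon<1/8$ and choose $\kappa$ so that $\ln(\kappa\epsilon)=64\epsilon\sqrt n$. A deterministic algorithm then needs $\lfloor n/2\rfloor$ evaluations, whereas $L_1=O(\epsilon\sqrt n)$ for large $n$. Any deterministic guarantee of the form $h(n,\epsilon)L_1$ must therefore have $h(n,\epsilon)=\Omega(\sqrt n/\epsilon)$ for large $n$.

### 5.2 The symmetric case

The function of Section 4 is not a gradient. A different construction shows that convex minimization is almost as hard. Its problem function is a shifted and scaled projection onto a polytope.

**THEOREM 5.2:** There is an absolute constant $\kappa_0$ with the following property. Let $K$ be the unit ball of $\mathbb R^n$, let $0<\epsilon\le1/100$ and $\kappa\ge\max\{\kappa_0,\epsilon^{-4}\}$, and let $N$ be a positive integer with
$$N\le\min\Big\{\frac n2,\ \Big(\frac{\ln\kappa}{1920\,\epsilon\,\ln(\epsilon^{-1}\ln\kappa)}\Big)^2\Big\}.$$
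Suppose a deterministic algorithm makes fewer than $N$ queries, each returning the value and gradient of a convex function. Then for some convex function whose gradient $f$ satisfies A2, the output is not $\epsilon$-near optimal.

**Proof:** We construct a polytope $H$ and a point $c$, and put
$$F(x)=\max_{u\in H}\Big\{\langle x-c,u\rangle-\frac a2\|u\|^2\Big\}. \tag{13}$$
The gradient $\nabla F(x)$ is the maximizer, namely the projection of $(x-c)/a$ onto $H$. It therefore satisfies (2).

As before, we treat the output as query number $N$. We will ensure that

- $0\in H$, and $\|u\|^2\le2$ for all $u\in H$;
- $\|c\|\le1/2$;
- $\|\nabla F(x^s)\|\ge5\epsilon$ for $s=1,\dots,N$.

Since $\nabla F(c)=0$, Lemma 2.1 then proves the theorem for the function $F/2$.

*Step 1: Parameters.* Set
$$\delta=\frac1{6N},\quad \tau=\frac{8a}\delta,\quad \rho_0=\frac1{2\sqrt N},\quad G=\ln\frac{\rho_0}\tau,\quad \beta=\frac G{50\epsilon^2},\quad \Lambda=\ln\frac{20}\delta,$$
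$$\varphi(u)=e^{-\beta\|u\|^2},\qquad \rho_{k+1}=(1-\delta)(1-2\delta)e^{-31\Lambda^2/\beta}\rho_k.$$
We have $N\le\epsilon^{-2}\ln^2\kappa\le\kappa^{1/2}\ln^2\kappa$. For a sufficiently large $\kappa_0$, it follows that
$$G=\ln\frac{\kappa}{96N^{3/2}}\ge\frac{\ln\kappa}8\ge4,\qquad \Lambda\le3\ln(\epsilon^{-1}\ln\kappa).$$
Thus $80\epsilon\sqrt N\Lambda\le G$, and so $31\Lambda^2N/\beta\le G/4$. Consequently,
$$\rho_N\ge\tfrac12\rho_0e^{-G/4}\ge\tau e^{G/2}. \tag{14}$$

*Step 2: The invariant.* Start with $H=\{0\}$ and $c=0$. We answer the query $x^s$ with a gradient $f^s\in H$ and the value $\langle x^s-c,f^s\rangle-a\|f^s\|^2/2$. Define the affine function
$$D_s(u)=\tau+\langle c-x^s+af^s,\ u-f^s\rangle.$$
The answer is correct for (13) if $D_s\ge\tau$ on $H$. After $k$ queries, we maintain the stronger condition
$$D_s(u)\ge\max\{\tau,\ \rho_k\varphi(u)\}\qquad\text{for all }u\in H\text{ and }s\le k. \tag{15}$$
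Every change in $c$ will be orthogonal to the current $H$. Such a change affects neither the earlier function values nor the restrictions of the earlier $D_s$ to that polytope.

*Step 3: Answering a query.* Let $x=x^{k+1}$, $\rho=\rho_k$ and $\sigma=(1-2\delta)\rho$. Define
$$m(u)=\max\{\tau,\sigma\varphi(u)\},\qquad q(u)=\langle c-x,u\rangle+\frac a2\|u\|^2.$$
Let $g$ minimize $q-m$ over $H$, and put $E(u)=\langle\nabla q(g),u-g\rangle$. Since $\|u-g\|^2\le8$,
$$E(u)\ge m(u)-m(g)-4a\qquad\forall u\in H. \tag{16}$$

*Case 1: $\sigma\varphi(g)\le\tau$.* Answer with $f^{k+1}=g$, leaving $H$ and $c$ unchanged. Here $m(g)=\tau\le m(u)$, so $g$ also minimizes $q$, and $E\ge0$ on $H$. By (16) and $4a\le\delta\tau$,
$$D_{k+1}(u)=\tau+E(u)\ge\max\{\tau,\ (1-\delta)m(u)\}.$$
Thus (15) persists. Since $\sigma\ge\rho_N$, inequality (14) gives $\|g\|^2\ge G/(2\beta)=25\epsilon^2$.

*Case 2: $\sigma\varphi(g)>\tau$.* Choose a unit vector $\nu$ orthogonal to $x^1,\dots,x^{k+1}$ and to all unit vectors chosen earlier. The span of the latter contains $H$ and $c$. Set
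$$\mu=(1-\delta)\rho\varphi(g),\qquad \Delta=\mu+a-\tau\in[0,\mu].$$
Replace $c$ by $c-\Delta\nu$, replace $H$ by $H'=\operatorname{conv}(H\cup\{g+\nu\})$, and answer with $f^{k+1}=g+\nu$.

Since $\|g\|^2<G/\beta<1$, we have $1\le\|f^{k+1}\|^2\le2$. The increments of $c$ are mutually orthogonal and have length at most $\rho_0$, so $\|c\|\le1/2$ throughout.

It remains to verify (15) on $H'$. For $u\in H$ we have $D_{k+1}(u)=\mu+E(u)$. Since $\delta\rho\varphi(g)\ge8a$, inequality (16) gives
$$D_{k+1}(u)\ge m(u)+\tfrac12\delta\rho\varphi(g),\qquad D_{k+1}(g+\nu)=\tau. \tag{17}$$
For $s\le k$, the old invariant gives
$$D_s(g+\nu)=D_s(g)-\Delta\ge\tau+\tfrac12\delta\rho\varphi(g). \tag{18}$$
Hence all the functions $D_s$ are at least $\tau$ on $H'$.

*Step 4: The remaining inequality in Case 2.* Write a point of $H'$ as $u_\omega+\omega\nu$, where $u_\omega=(1-\omega)u+\omega g$, $u\in H$ and $0\le\omega\le1$. Let $D$ be any of $D_1,\dots,D_{k+1}$, and put $d=D(u_\omega+\omega\nu)$. We must show that
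$$d\ge\rho_{k+1}\varphi(u_\omega)e^{-\beta\omega^2}. \tag{19}$$
If $\omega>1/10$, the right-hand side is at most $\rho_0e^{-\beta/100}\le\tau$. So assume $\omega\le1/10$.

We know that $D\ge\sigma\varphi$ on $H$, and that $D(g)-D(g+\nu)\le\mu\le2\sigma\varphi(g)$. Together with (17) and (18), these facts give
$$d\ge D(u_\omega)-2\omega\sigma\varphi(g), \tag{20}$$
$$d\ge(1-\omega)\sigma\varphi(u)+\tfrac12\omega\delta\sigma\varphi(g). \tag{21}$$

Suppose first that $\varphi(u_{1/2})\ge e^\Lambda\varphi(g)$. Since $D$ is affine and $D(u)\ge0$,
$$D(u_\omega)\ge2\omega D(u_{1/2})\ge2\omega\sigma e^\Lambda\varphi(g).$$
Then (20) yields $d\ge(1-e^{-\Lambda})D(u_\omega)\ge(1-\delta)\sigma\varphi(u_\omega)$, which implies (19).

Otherwise, put $b=\ln(\varphi(g)/\varphi(u))$ and $B=\beta\|u-g\|^2$. For $0\le t\le1$,
$$\varphi(u_t)=\varphi(u)\,e^{bt+Bt(1-t)}.$$
The inequality $\varphi(u_{1/2})<e^\Lambda\varphi(g)$ says that $B<2b+4\Lambda$. Therefore
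$$\varphi(u_\omega)\le\varphi(u)\,e^{(3b+4\Lambda)\omega}.$$
We distinguish two possibilities.

(i) If $b\le2\Lambda$, then (21) and $1-\omega\ge e^{-\Lambda\omega}$ give $d\ge\sigma\varphi(u_\omega)e^{-11\Lambda\omega}$. Since $11\Lambda\omega\le\beta\omega^2+31\Lambda^2/\beta$, inequality (19) follows.

(ii) If $b>2\Lambda$, then $e^{b/2}>20/\delta$. By the convexity of the exponential,
$$\frac{\varphi(u_\omega)}{\varphi(u)}\le e^{5b\omega}\le1-10\omega+10\omega e^{b/2}\le1-\omega+\tfrac12\omega\delta e^b.$$
Now (21) gives $d\ge\sigma\varphi(u_\omega)$, and (19) follows again.

Thus (15) holds after all $N$ queries, and every answer is correct for the final function $F$. Q.E.D.

**Remark:** Neither deterministic proof requires the queries to lie in $K$. Theorem 5.2 is thus also a lower bound for making the gradient small in unconstrained minimization of a smooth, Lipschitz convex function.

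## 6 Conclusions and open questions

For bounded strongly-f-monotone problems, we have determined the best dimension-free number of evaluations up to a constant factor. On a ball, with $\epsilon$ small and $\kappa\ge\epsilon^{-2}$, the factor $n$ in the bound $O(nL_1)$ can be replaced by $L_1/\epsilon^2$. No dimension-free factor of smaller order is possible. At fixed accuracy, the complexity is therefore quadratic in the input size.

Our results leave three questions open.

1. *What is the complexity when $n$ is much smaller than $Q$?* At fixed accuracy, the best coefficient in a deterministic bound of the form $h(n)L_1$ lies between the orders $\sqrt n$ and $n$. We do not know which is correct.

2. *Is the loss in Theorem 5.2 necessary?* For fixed $\epsilon$, our bounds for gradients differ by a factor $(\ln\ln\kappa)^2$.

3. *Does randomization help in moderate dimension?* Our deterministic bound needs only $n\ge2N$, whereas our randomized bound needs a dimension polynomial in $\kappa$.

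## References

[1] Z. Allen-Zhu (2018), "How to make the gradients small stochastically: even faster convex and nonconvex SGD", *Advances in Neural Information Processing Systems*, 31.

[2] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford (2020), "Lower bounds for finding stationary points I", *Mathematical Programming*, 184, 71–120.

[3] L. Chen and L. Luo (2024), "Near-optimal algorithms for making the gradient small in stochastic minimax optimization", *Journal of Machine Learning Research*, 25.

[4] D. Davis and D. Drusvyatskiy (2018), "Complexity of finding near-stationary points of convex functions stochastically", arXiv:1802.08556.

[5] J. Diakonikolas (2020), "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities", *Conference on Learning Theory*.

[6] D.J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth (2019), "The complexity of making the gradient small in stochastic convex optimization", *Conference on Learning Theory*.

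[7] D. Kinderlehrer and G. Stampacchia (1980), *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York.

[8] G. Kornowski and O. Shamir (2022), "On the complexity of finding small subgradients in nonsmooth optimization", arXiv:2209.10346.

[9] T.L. Magnanti and G. Perakis (1993), "A unifying geometric solution framework and complexity analysis for variational inequalities", Working paper OR 276-93, Operations Research Center, MIT.

[10] A. Nemirovski, S. Onn and U.G. Rothblum (2010), "Accuracy certificates for computational problems with convex structure", *Mathematics of Operations Research*, 35, 52–78.

[11] A.S. Nemirovski and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.

[12] Y. Nesterov (2009), "Primal-dual subgradient methods for convex problems", *Mathematical Programming*, 120, 221–259.

[13] M. Obozov and A. Gasnikov (2026), "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288.

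[14] J. Park and E.K. Ryu (2022), "Exact optimal accelerated complexity for fixed-point iterations", *International Conference on Machine Learning*.

[15] B. Woodworth and N. Srebro (2016), "Tight complexity bounds for optimizing composite objectives", *Advances in Neural Information Processing Systems*, 29.
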